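# On the Beta Factors of a Positive Random Variable

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a positive random variable $W$, let $\mathcal D(W)$ be the set of all $(\alpha,\beta)$ such that the law of $W$ is a scale mixture of the beta$(\alpha,\beta)$ law. We ask which shapes this set can have. For every $W$, its boundary in the open quadrant is a locally semiconcave curve obeying an explicit second-order differential inequality. Conversely, every smooth curve of positive finite slope which obeys the inequality strictly is locally such a boundary. In particular, two beta factors $(\alpha_1,\beta_1)$ and $(a,b)$ with $\alpha_1<a$, $\beta_1<b$ always force new ones in between. We decide whether an intermediate pair $(\alpha,\beta)$ is forced when $\beta_1\le1$ and $\min(\beta,a-\alpha)\le2$. Finally, an integral test characterises the families of beta laws which are factors of one random variable.

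*AMS subject classification:* Primary 60E05; Secondary 60E07, 33C05.

*Key words and phrases:* beta-product convolution; random scaling; multiply monotone density; semiconcavity; hypergeometric function; lower tail; spherical distribution.

## 1 Introduction

Let $B_{\alpha,\beta}$ be a beta random variable with parameters $\alpha,\beta>0$. We call it a *factor* of a positive random variable $W$ if
$$W\stackrel d=R\,B_{\alpha,\beta}\tag{1.1}$$
for some positive $R$ independent of $B_{\alpha,\beta}$. In insurance terms, $W$ is an observed loss, $R$ a hidden one, and $B_{\alpha,\beta}$ a deflator. Pakes and Navarro (2007), Hashorva and Pakes (2010) and Hashorva (2010) recover the law of $R$ from that of $W$, and the last two papers compare their tails.

These inversion results take $(\alpha,\beta)$ as given. If the deflator is unknown, the inversion can be tried with any pair, but it returns a probability law only for the pairs in
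$$\mathcal D(W)=\{(\alpha,\beta)\in(0,\infty)^2:\ B_{\alpha,\beta}\text{ is a factor of }W\}.$$
Our question is what this set can look like.

Membership of a single pair is classical: see Williamson (1956) for $\alpha=1$ and Olshen and Savage (1970) for $\beta=1$. For special $W$, finding factors amounts to deciding whether a ratio of gamma functions is a Mellin transform. The closest work is Dufresne (2010a, 2010b), which covers the case that $W$ is itself beta distributed. Other explicit families are treated by Kadankova et al. (2020), Wang (2024) and Salazar (2026). For arbitrary $W$, the only earlier restriction on the shape known to us is that $\mathcal D(W)$ contains the quadrant $[\alpha,\infty)\times(0,\beta]$ together with $(\alpha,\beta)$.

One might therefore expect every finite union of such quadrants to occur. This is false. For example, a random variable with the factors $B_{1,1}$ and $B_{5,3}$ always has the factor $B_{4,2}$, and 4 cannot be lowered.

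Our main result, Theorem 3.1, gives the sharp bound on how fast the boundary of $\mathcal D(W)$ can bend upwards. It needs no assumption on $W$. For smooth arcs of positive finite slope, the strict form of the bound is also locally sufficient. Theorem 3.4 finds, in a range of parameters, exactly which intermediate factors are forced by two given ones. Theorem 4.1 characterises the sets contained in some $\mathcal D(W)$.

Section 2 fixes the notation. Section 3 treats the shape of $\mathcal D(W)$, and Section 4 its link with the lower tail of $W$. Section 5 gives two applications, to multiply monotone densities and to spherical distributions. Four lemmas and the proofs are in Section 6.

## 2 Preliminaries

We work with $-\ln W$, and for $t>0$ we write $x=e^{-t}$ and $w=1-x$. For $P=(\alpha,\beta)$ put
$$k_P(t)=\frac{x^\alpha w^{\beta-1}}{\Gamma(\beta)}\mathbf 1_{\{t>0\}},\qquad \hat k_P(s)=\int_0^\infty e^{-st}k_P(t)\,dt=\frac{\Gamma(s+\alpha)}{\Gamma(s+\alpha+\beta)}.\tag{2.1}$$
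Let $\mathcal C_P$ be the cone of all $k_P*\mu$, with $\mu$ a finite positive measure on $\mathbb R$. Then $P\in\mathcal D(W)$ if and only if the law of $-\ln W$ lies in $\mathcal C_P$. Since $\hat k_P$ has no imaginary zeros, $\mu$ is unique even among finite signed measures.

By Malmstén's formula (see e.g. Bosch and Simon (2015)), $-\ln B_{\alpha,\beta}$ is infinitely divisible, without Gaussian part and with Lévy density
$$\ell_P(t)=\frac{e^{-\alpha t}(1-e^{-\beta t})}{t(1-e^{-t})},\qquad t>0.\tag{2.2}$$
This decreases in $\alpha$ and increases in $\beta$, which gives the quadrant rule
$$(\alpha,\beta)\in\mathcal D(W)\ \Longrightarrow\ [\alpha,\infty)\times(0,\beta]\subset\mathcal D(W).\tag{2.3}$$
By Lévy's continuity theorem, $\mathcal D(W)$ is closed in $(0,\infty)^2$.

We parametrise its boundary by $\lambda=\alpha+\beta$. With $\sup\emptyset=0$, the *profile* of $W$ is
$$\phi_W(\lambda)=\sup\{\beta\in(0,\lambda):(\lambda-\beta,\beta)\in\mathcal D(W)\}.$$
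For $s\ne0$ we have $\mathbf E\{B_{\alpha,\lambda-\alpha}^{is}\}\to0$ as $\alpha\downarrow0$, whereas $\mathbf E\{W^{is}\}\neq0$ for small $s$. Hence $\phi_W(\lambda)<\lambda$. By (2.3), $\phi_W$ is non-decreasing and 1-Lipschitz, and
$$\mathcal D(W)=\{(\alpha,\beta)\in(0,\infty)^2:\beta\le\phi_W(\alpha+\beta)\}.$$
The slopes $\phi_W'=0$ and $\phi'_W=1$ correspond to horizontal and vertical boundary pieces in the $(\alpha,\beta)$-plane.

A function $\phi$ is *locally semiconcave* if near each point $\phi(\lambda)-q\lambda^2/2$ is concave for some $q$. It then has a second-order Taylor expansion almost everywhere, and the singular part of its distributional second derivative is non-positive.

Given a base point $Q=(a,b)$, we attach to $P=(\alpha,\beta)$ the coordinates
$$c=b-\beta,\qquad \delta=a-\alpha,\qquad \sigma=c+\delta.$$
When $c>0$ we put
$$F_P(w)={}_2F_1(\sigma,-\beta;c;w)=(1-w)^{\beta-\delta}\,{}_2F_1(-\delta,b;c;w).\tag{2.4}$$
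The second equality is Euler's transformation; see Andrews et al. (1999) for the hypergeometric facts we use. If also $\delta>0$, then $F_P$ has a smallest zero $z(P)$ in $(0,1)$, by Lemma 6.1.

We say that $P_1$ and $Q$ *force* $P$ if every $\mathcal D(W)$ containing $P_1$ and $Q$ contains $P$.

## 3 The Shape of the Set of Beta Factors

For $b>0$, $r\in(0,1)$ and $x\in[0,1)$ define
$$N_b(x)=\int_x^1\Bigl(1-\frac{x^b}{y^b}\Bigr)\frac{1-y^{b-1}}{1-y}\,dy,$$
$$J_{b,r}(x)=r(x^b-1+r)\ln(1-x)-rx^b\ln x+(1-r)N_b(x).$$
With $0\ln0=0$, the function $J_{b,r}$ is continuous and bounded above. Set
$$\Psi(b,r)=2\sup\bigl\{\mathbf E\{J_{b,r}(X)\}:\ 0\le X<1,\ \mathbf E\{X^b\}=1-r\bigr\}$$
and $\Psi(b,0)=\Psi(b,1)=0$. The supremum is the concave envelope of $\xi\mapsto J_{b,r}(\xi^{1/b})$ at $1-r$, so two-valued $X$ suffice.

**Theorem 3.1.** *a) Let $W$ be any positive random variable. On the set $\{\phi_W>0\}$ the profile is locally semiconcave, and*
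$$\phi_W''\le\Psi(\phi_W,\phi_W')\quad\text{almost everywhere.}\tag{3.1}$$

*b) Let $\phi$ be defined near $\lambda_*$ and differentiable at $\lambda_*$, with $0<\phi(\lambda_*)<\lambda_*$ and $0<\phi'(\lambda_*)<1$. Suppose that $\phi(\lambda)-q\lambda^2/2$ is concave near $\lambda_*$ for some $q<\Psi(\phi(\lambda_*),\phi'(\lambda_*))$. Then there is a positive random variable $W$ with $\phi_W=\phi$ in a neighbourhood of $\lambda_*$.*

Part b) applies to every $C^2$ function with such a value and slope which satisfies (3.1) strictly at $\lambda_*$. Thus $\Psi$ cannot be improved.

**Proposition 3.2.** *For $b>0$ and $r\in(0,1)$,*
$$\Psi(b,r)\le2r(1-r)\Bigl[\max(N_b(0),0)-\frac{\ln(1-r)}b\Bigr].\tag{3.2}$$
*If $b\le1$, then*
$$\Psi(b,r)=2(1-r)\Bigl[N_b\bigl((1-r)^{1/b}\bigr)-\frac rb\ln(1-r)\Bigr].$$
*In particular, $\Psi(1,r)=-2r(1-r)\ln(1-r)$.*

The bound (3.2) vanishes fast enough at $r=0$ and $r=1$ to exclude staircases.

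**Corollary 3.3.** *If $\mathcal D(W)\ne\emptyset$, there are $0\le\lambda_0\le\lambda_1\le\lambda_2\le\infty$ such that $\phi_W=0$ on $(0,\lambda_0]$, $\phi_W'=1$ on $(\lambda_0,\lambda_1)$ and $\phi_W'=0$ on $(\lambda_2,\infty)$, while on $(\lambda_1,\lambda_2)$ the slope is locally bounded away from 0 and 1.*

So the boundary consists of a vertical piece, a strictly increasing locally bi-Lipschitz arc, and a horizontal piece, in this order. Some of the pieces may be absent. In particular, a union of two quadrants, neither containing the other, is never equal to $\mathcal D(W)$. The next result concerns the points that must be added.

**Theorem 3.4.** *Let $P_1=(\alpha_1,\beta_1)$, $P=(\alpha,\beta)$ and the base point $Q=(a,b)$ satisfy $0<\alpha_1<\alpha<a$ and $0<\beta_1<\beta<b$.*

*a) If $P_1$ and $Q$ force $P$, then $z(P)\ge z(P_1)$.*

*b) The converse holds if $\beta_1\le1$ and $\min(\beta,a-\alpha)\le2$.*

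When $\beta_1\le1$ and $\min(b,a-\alpha_1)\le2$, this settles the whole open rectangle between $P_1$ and $Q$.

**Example 1.** Let $1<d<a$, $1<\beta<b$, $P_1=(a-d,1)$ and $P=(a-1,\beta)$. By (2.4), $z(P_1)=(b-1)/(b-1+d)$ and $z(P)=1-\beta/b$. Hence $B_{a-d,1}$ and $B_{a,b}$ force $B_{a-1,\beta}$ if and only if
$$\beta\le\frac{bd}{b+d-1}.\tag{3.3}$$

**Example 2.** Let $P_1=(1,1)$, $Q=(5,3)$ and $P=(\alpha,2)$ with $3\le\alpha<5$. Then $z(P_1)=1/3$ and $F_P(1/3)=(\alpha-3/2)(\alpha-4)/9+(4-\alpha)/6=(\alpha-3)(\alpha-4)/9$. This is negative for $3<\alpha<4$, so these pairs are not forced. By (3.3), the pair $(4,2)$ is forced. Together with (2.3), this proves the claim in the Introduction.

**Remark 3.5.** Theorem 3.1 b) is local and does not cover equality in (3.1). We do not characterise entire profiles, and we do not determine the forced pairs outside the range of Theorem 3.4 b).

## 4 Infinite Families of Factors and the Lower Tail

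Finitely many beta variables are always factors of their independent product. For infinite families there is exactly one obstruction, located at $\alpha=0$. For $K\subset(0,\infty)^2$ put
$$\beta_K(\alpha)=\sup\{\beta:(\alpha',\beta)\in K\text{ for some }\alpha'\le\alpha\},\qquad I_K(y)=\int_0^y\frac{\min(\beta_K(\alpha),\alpha)}{\alpha^2}\,d\alpha.$$

**Theorem 4.1.** *There is a positive random variable $W$ with $K\subset\mathcal D(W)$ if and only if $I_K(1)<\infty$. In that case $\ln W$ can be chosen infinitely divisible. Moreover, every $W$ with $K\subset\mathcal D(W)$ satisfies*
$$\mathbf P\{W\le u\}\ge\tfrac1{56}\,I_K(1/|\ln u|)\quad\text{for all small }u>0.\tag{4.1}$$

**Example 3.** Let $\beta_n$ be positive and non-increasing. The variables $B_{1/n,\beta_n}$, $n\ge1$, are factors of one random variable if and only if $\sum_n\min(\beta_n,1/n)<\infty$. By monotonicity, this is equivalent to $\sum_n\beta_n<\infty$.

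## 5 Applications

### 5.1 Multiply Monotone Densities

By Williamson (1956), the $j$-monotone functions on $(0,\infty)$ vanishing at infinity are the mixtures of the functions $u\mapsto(y-u)_+^{j-1}$, $y>0$. Hence, for an integer $j\ge1$, we have $(\alpha,j)\in\mathcal D(W)$ exactly when $W$ has a density $h$ with $u^{1-\alpha}h(u)$ being $j$-monotone.

Apply Theorem 3.4 with $P_1=(1-d,1)$, $P=(1-\delta,j)$ and $Q=(1,n)$. For $\delta<1$ the function $F_P$ has a single zero in $(0,1)$, and we obtain the following.

**Corollary 5.1.** *Let $1<j<n$ be integers and $0<\delta<d<1$. The function $u^\delta h(u)$ is $j$-monotone for every $n$-monotone density $h$ with $u^dh(u)$ non-increasing if and only if*
$${}_2F_1\Bigl(n-j+\delta,-j;\,n-j;\,\frac{n-1}{n-1+d}\Bigr)\ge0.$$

For $n=3$ and $j=2$ the condition reads $2\delta\le1+2d-\sqrt{1+4d+2d^2}$.

### 5.2 Marginals of Spherical Distributions

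Let $\mathbf U_k$ be uniform on the unit sphere of $\mathbb R^k$ and independent of $R>0$. Say that $R\mathbf U_k$ *extends to dimension* $n>k$ if it has the law of the first $k$ coordinates of a spherical vector in $\mathbb R^n$. This is equivalent to $(k/2,(n-k)/2)\in\mathcal D(R^2)$; see Fang et al. (1990). Also, $R$ has a non-increasing density exactly when $(1/2,1)\in\mathcal D(R^2)$. Thus (3.3) gives the next result.

**Corollary 5.2.** *Let $4\le k<m<n-2$ be integers. Consider all $R$ with a non-increasing density such that $R\mathbf U_k$ extends to dimension $n$. Then $R\mathbf U_{k-2}$ extends to dimension $m$ for all these $R$ if and only if*
$$m\le k-2+\frac{(k-1)(n-k)}{n-3}.$$

## 6 Further Results and Proofs

The first two lemmas serve to force factors. The other two serve to construct laws without a prescribed factor. Subscripts on $\alpha,\beta,c,\delta,\sigma$ refer to the point with the same subscript.

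For a base point $Q$ and $c>0$ put
$$g_P(t)=\frac{x^aw^{c-1}}{\Gamma(c)}F_P(w)\mathbf 1_{\{t>0\}}.$$
Up to normalisation and the change of variable, this is a signed version of the beta product density of Dufresne (2010a).

**Lemma 6.1.** *a) The function $g_P$ is integrable, and $k_Q=k_P*g_P$.*

*b) If $\delta>0$, then $F_P$ has a zero in $(0,1)$, and all its zeros there are simple. There is exactly one if $\min(\beta,\delta)\le1$, and there are at most two if $\min(\beta,\delta)\le2$.*

*c) If $g_{P_0}\ge\kappa g_{P_1}$ for some $\kappa\ge0$, then $P_1$ and $Q$ force $P_0$.*

*Proof of Lemma 6.1.* a) We have
$$g_P=\sum_{n\ge0}\frac{(\sigma)_n(-\beta)_n}{n!}\,k_{(a,c+n)}.$$
For real $s>-a$, the Laplace transform of the modulus of the $n$th term is $O(n^{-s-\alpha-\beta-1})$. For $\operatorname{Re}s>-\min(a,\alpha+\beta)$ we may therefore integrate termwise, and Gauss's summation theorem gives
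$$\hat g_P(s)=\frac{\Gamma(s+a)\Gamma(s+\alpha+\beta)}{\Gamma(s+a+b)\Gamma(s+\alpha)}.$$
Comparison with (2.1) proves a).

b) If $\delta>0$, then $s=-\alpha$ lies in this half-plane and $\hat g_P(-\alpha)=0$. So $F_P$ changes sign. Its zeros are simple because it solves a second-order linear equation which is regular on $(0,1)$. By the signs of its coefficients, the first series in (2.4) is strictly decreasing if $\beta\le1$ and strictly convex if $1<\beta\le2$. The same holds for the second series with $\delta$ in place of $\beta$.

c) Let $P_1,Q\in\mathcal D(W)$, and let $k_Q*\mu$ be the law of $-\ln W$. It equals $k_{P_i}*(g_{P_i}*\mu)$ for $i=0,1$. Uniqueness gives $g_{P_1}*\mu\ge0$, hence $g_{P_0}*\mu\ge0$. $\square$

Next write $F_P=1-(\sigma/c)T$, where
$$T(c,\sigma;w)=-\sum_{n\ge1}\frac{(1+\sigma)_{n-1}(c-b)_n}{(1+c)_{n-1}\,n!}\,w^n.$$
Then
$$g_P(t)=\frac{x^aw^{c-1}}{\Gamma(1+c)}\bigl(c-\sigma T(c,\sigma;w)\bigr),\qquad t>0.\tag{6.1}$$

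**Lemma 6.2.** *The following hold for $(c,\sigma)$ near $(0,0)$, uniformly in $w\in(0,1)$ and in $b$ from a compact subset of $(0,\infty)$. The function $T/w$ is bounded and holomorphic in $(c,\sigma)$. For real arguments, $T>0$ and*
$$|\ln T(c,\sigma;w)-\ln T(c',\sigma';w)|\le C(|c-c'|+|\sigma-\sigma'|),\tag{6.2}$$
$$T(c,\sigma;w)=1-x^b+c\,x^b\ln x-(\sigma-c)N_b(x)+O(c^2+\sigma^2).\tag{6.3}$$

*Proof of Lemma 6.2.* The coefficients are uniformly $O(n^{\operatorname{Re}\sigma-b-1})$, which gives the first claim. At the origin, $T/w=(1-x^b)/(1-x)\ge\min(1,b)$. Cauchy's estimates now give positivity, (6.2), and a uniform Taylor remainder.

Let $H_n=\sum_{j\le n}1/j$ and $S(w)=\sum_{n\ge1}H_{n-1}(-b)_nw^n/n!$. At the origin, $\partial_\sigma T=-S$ and $\partial_cT=S+x^b\ln x$. Comparing coefficients,
$$(1-w)S'+bS=-b\sum_{n\ge1}\frac{(1-b)_n}{n\cdot n!}w^n=b\int_x^1\frac{1-y^{b-1}}{1-y}\,dy.$$
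The function $N_b(1-w)$ solves the same equation and also vanishes at $w=0$. Hence $S=N_b(x)$. $\square$

Let $\mathcal S$ be the class of smooth real functions on $\mathbb R$ whose derivatives of all orders $\ge0$ are bounded and integrable. For $f\in\mathcal S$, an integer $n>\beta$ and $D=d/dt$, put
$$L_Pf=k_{(\alpha+\beta,n-\beta)}*(D+\alpha)(D+\alpha+1)\cdots(D+\alpha+n-1)f.\tag{6.4}$$
This is the inversion formula of Pakes and Navarro (2007) and Hashorva (2010) on the logarithmic scale. By (2.1), $k_P*L_Pf=f$. So $L_P$ does not depend on $n$, and $f\in\mathcal C_P$ if and only if $L_Pf\ge0$. Note that $L_Pf(t)$ depends only on the restriction of $f$ to $(-\infty,t]$.

**Lemma 6.3.** *Let $K\subset(0,\infty)^2$ be non-empty and compact, $f\in\mathcal S$ and $t_0<t_1$. Suppose that $L_Pf\ge0$ on $(-\infty,t_1]$ for all $P\in K$, and that $L_{P_0}f(t_0)<0$. Then there is a $W$ with $K\subset\mathcal D(W)$ and $P_0\notin\mathcal D(W)$.*

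*Proof of Lemma 6.3.* Using a smooth cut-off, we may assume that $f=0$ on $[t_1+1,\infty)$. Take as base point $Q=(a,n)$, where $a=\min_K\alpha$ and $n>\max_K\beta$ is an integer. The numbers $\hat k_{(\alpha+\beta,n-\beta)}(-a)$ are bounded on $K$. Hence (6.4) gives $|L_Pf(t)|\le Ce^{-at}$ for all $t$ and all $P\in K$.

For $P\in K$ we have $g_P\ge0$, by (2.3) and uniqueness. Moreover $g_P(t)$ is continuous in $P$, and positive for small $t>0$. With $\varepsilon=(t_1-t_0)/2$, Fatou's lemma and compactness give
$$\eta:=\inf_{P\in K}\int_0^\varepsilon g_P(t)\,dt>0.$$

Choose $0\le\psi\in\mathcal S$ with $\psi=0$ on $(-\infty,t_0]$ and $\psi(t)=e^{-at}$ for $t\ge t_1-\varepsilon$. Then $L_P(k_Q*\psi)=g_P*\psi$ is non-negative, and at least $\eta e^{-at}$ for $t\ge t_1$. Hence $f+(C/\eta)\,k_Q*\psi$ lies in $\mathcal C_P$ for every $P\in K$. It equals $f$ on $(-\infty,t_0]$, so it does not lie in $\mathcal C_{P_0}$. After normalisation it is the required density of $-\ln W$. $\square$

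**Lemma 6.4.** *Suppose that $K\subset\mathcal D(W_j)$ and $P_j\notin\mathcal D(W_j)$ for $j\ge1$. Then there is a $W$ such that $\mathcal D(W)$ contains $K$ but no $P_j$.*

*Proof of Lemma 6.4.* Each $\mathcal C_P$ is translation invariant. It is also closed under vague limits of sequences of bounded mass, because the mixing measures have a vaguely convergent subsequence and convolution with an integrable function preserves $C_0(\mathbb R)$.

Let $m_j$ be the law of $-\ln W_j$. Starting from $s_0=0$, we define $s_j=s_{j-1}+\varepsilon_j\tilde m_j$, where $\varepsilon_j>0$ and $\tilde m_j$ is a translate of $m_j$ such that $s_j\notin\mathcal C_{P_j}$. Such a translate exists. Otherwise we could shift $s_{j-1}$ to infinity and obtain $\varepsilon_jm_j\in\mathcal C_{P_j}$ as a vague limit.

The total variation distance $d_j$ from $s_j$ to $\mathcal C_{P_j}$ is positive. At each step choose $\varepsilon_j<2^{-j}\min(1,d_1,\dots,d_{j-1})$. Then $\lim s_j$ lies in no $\mathcal C_{P_j}$, and it lies in $\mathcal C_P$ for all $P\in K$. Normalising it finishes the proof. $\square$

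*Proof of Theorem 3.1 a).* Write $\phi=\phi_W$. For $\lambda$ in a compact subset of $\{\phi>0\}$, put $b=\phi(\lambda)$ and $Q=(\lambda-b,b)$. For small $\sigma>0$ let
$$c(\sigma)=\phi(\lambda)-\phi(\lambda-\sigma)\in[0,\sigma].$$
A point with coordinates $(c,\sigma)$ lies in $\mathcal D(W)$ exactly when $c\ge c(\sigma)$. We estimate
$$\Delta(\varepsilon)=\phi(\lambda)-2\phi(\lambda-\varepsilon)+\phi(\lambda-2\varepsilon)=2c(\varepsilon)-c(2\varepsilon)$$
for small $\varepsilon>0$. Let $P_1\in\mathcal D(W)$ have coordinates $(c_1,\sigma_1)=(c(2\varepsilon),2\varepsilon)$.

*Step 1: semiconcavity.* If $c_1\in\{0,2\varepsilon\}$, then $\Delta(\varepsilon)\le0$. Otherwise let $P_0$ have coordinates
$$c_0=\tfrac12c_1e^{2C\varepsilon}\le c_1,\qquad\sigma_0=\varepsilon,$$
with $C$ from (6.2). Since $|c_1-c_0|\le\varepsilon$, we have $T(c_0,\sigma_0;w)\le e^{2C\varepsilon}T(c_1,\sigma_1;w)$. Hence $F_{P_0}\ge F_{P_1}$.

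As $0<\delta_1<1$, the function $F_{P_1}$ is positive before $\tau=z(P_1)$ and negative after it. Therefore
$$w^{c_0}F_{P_0}\ge w^{c_0}F_{P_1}\ge\tau^{c_0-c_1}w^{c_1}F_{P_1},\qquad 0<w<1.$$
Lemma 6.1 c) gives $c(\varepsilon)\le c_0$, so $\Delta(\varepsilon)\le2\varepsilon(e^{2C\varepsilon}-1)$. This bound is $O(\varepsilon^2)$, locally uniformly in $\lambda$. Since $\phi$ is continuous, it is locally semiconcave.

*Step 2: the sharp bound.* Fix $\lambda$ at which $\phi$ has a second-order expansion, with $r=\phi'(\lambda)$ and $q=\phi''(\lambda)$. If $r\in\{0,1\}$, then $q=0$, because $\phi(\lambda)$ and $\lambda-\phi(\lambda)$ are non-decreasing. So let $0<r<1$, and fix $q'>\Psi(b,r)$. Let $P_0$ now have coordinates
$$c_0=\tfrac12(c_1+q'\varepsilon^2),\qquad\sigma_0=\varepsilon.$$
We show that $P_0\in\mathcal D(W)$ for small $\varepsilon$. Then $q\varepsilon^2+o(\varepsilon^2)=\Delta(\varepsilon)\le q'\varepsilon^2$, and (3.1) follows.

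Put $v=1-x^b$ and $M=(1-r)N_b(x)-rx^b\ln x$. Then $M$ is bounded and $J_{b,r}=r(r-v)\ln w+M$. A supporting line of the concave envelope at $1-r$ gives $\kappa\in\mathbb R$ with
$$J_{b,r}(x)\le\tfrac12\Psi(b,r)+\kappa(r-v),\qquad 0\le x<1.\tag{6.5}$$
Let $A_i=c_i/\sigma_i-T(c_i,\sigma_i;w)$. Since $c_i=r\sigma_i+O(\varepsilon^2)$, (6.3) gives, uniformly in $w$,
$$A_i=r-v+O(\varepsilon),\qquad A_0-A_1=\varepsilon(q'/2-M)+O(\varepsilon^2).$$
By (6.1) and Lemma 6.1 c), it suffices to show that
$$w^{c_0-c_1}A_0-(1-\kappa\varepsilon)A_1=(w^{c_0-c_1}-1)A_0+(A_0-A_1)+\kappa\varepsilon A_1\tag{6.6}$$
is non-negative on $(0,1)$. Note that $c_1-c_0=r\varepsilon+O(\varepsilon^2)$.

Let $w_0$ be so small that $v\le r/4$ for $w\le w_0$. For such $w$ and small $\varepsilon$, the first term on the right of (6.6) is at least $\varepsilon r^2|\ln w_0|/4$. The other two are $O(\varepsilon)$, with a constant independent of $w_0$. We can thus fix $w_0$ so that (6.6) is positive on $(0,w_0]$ for all small $\varepsilon$.

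Uniformly on $[w_0,1)$, the expression (6.6) equals
$$\varepsilon\bigl[q'/2-J_{b,r}+\kappa(r-v)\bigr]+O(\varepsilon^2).$$
By (6.5) this is positive for small $\varepsilon$. $\square$

*Proof of Theorem 3.1 b).* For each point of a short arc of the given curve, we construct laws which have the whole arc as factors but omit points just above the chosen one. Lemma 6.4 then combines these laws.

*Step 1: test densities.* Put $b_*=\phi(\lambda_*)$, $r_*=\phi'(\lambda_*)$ and $p=\lambda_*+1$. There are smooth, strictly positive probability densities $\pi_\pm$ on $[0,\infty)$, with $w\pi_\pm(t)$ proportional to $e^{-pt}$ on some half-line $[t_*,\infty)$, such that
$$\int(1-x^b)\pi_-\,dt<r<\int(1-x^b)\pi_+\,dt,\qquad 2\int J_{b,r}(x)\pi_\pm\,dt>q'\tag{6.7}$$
for $(b,r)=(b_*,r_*)$ and some $q'>q$.

To obtain them, take an admissible two-valued $X$ with $2\mathbf E\{J_{b_*,r_*}(X)\}>q$, and move a non-zero atom slightly in either direction. Replace the atoms by narrow smooth bumps inside $(0,1)$ and pass to $t=-\ln x$. Finally mix in a small multiple of a positive density with the required tail. The last step is possible because $J_{b,r}$ has only a logarithmic singularity.

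By continuity, (6.7) holds for all $(b,r)$ near $(b_*,r_*)$. For $\lambda$ near $\lambda_*$, let $b=\phi(\lambda)$ and $Q=(a,b)=(\lambda-b,b)$, and let $r$ be the right derivative of $\phi$ at $\lambda$. Semiconcavity and differentiability at $\lambda_*$ give $r\to r_*$ as $\lambda\to\lambda_*$. Hence some convex combination $\pi$ of $\pi_-$ and $\pi_+$ satisfies
$$\int(1-x^b)\pi\,dt=r,\qquad2\int J_{b,r}(x)\pi\,dt>q'.\tag{6.8}$$
The point $Q$ and the mixing weight range over a compact set, so the estimates below are uniform in $\lambda$.

*Step 2: reduction to one value.* Extend $\pi_\pm$ smoothly to $\mathbb R$, vanishing on $(-\infty,-1]$. Put
$$u(t)=e^{-at}(1-e^t)\pi(-t),\qquad f=k_Q*u\in\mathcal S.$$
Then $L_Qf=u$ is positive on $(-\infty,0)$, with $u(0)=0$ and $u'(0)<0$.

On $(-\infty,-t_*]$ the function $u$ is a positive multiple of $e^{(p-a)t}$, and by (6.4) so is every $L_Pf$. On $[-t_*,0]$ we have $L_Pf\to u$ in $C^1$ as $P\to Q$. So, for all $P$ within a fixed small distance of $Q$,
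$$L_Pf(0)\ge0\ \Longrightarrow\ L_Pf\ge0\text{ on }(-\infty,0].\tag{6.9}$$

*Step 3: the sign of that value.* For $c>0$ we have $L_Pf=g_P*u$, and (6.1) gives
$$\Gamma(1+c)L_Pf(0)=\Theta(c,\sigma):=\int_0^\infty w^c\bigl(c-\sigma T(c,\sigma;w)\bigr)\pi(t)\,dt.$$
Both sides are analytic near $(0,0)$, by (6.4) and Lemma 6.2. So the identity holds for small $c\le0$ as well.

Since $\partial_c\Theta(0,0)=1$, the function $\Theta$ increases in $c$ near the origin. Further, (6.3) and (6.8) give, for small $|\sigma|$,
$$\Theta\bigl(r\sigma-\tfrac12q\sigma^2,\sigma\bigr)=\sigma^2\Bigl(\int J_{b,r}\,\pi\,dt-\frac q2\Bigr)+O(|\sigma|^3)\ge0.$$

Let $I$ be a sufficiently short compact interval centred at $\lambda_*$. Put $K=\{(y-\phi(y),\phi(y)):y\in I\}$, and take $\lambda\in I$. By the concavity assumption, the points of $K$ have coordinates
$$c=\phi(\lambda)-\phi(\lambda-\sigma)\ge r\sigma-\tfrac12q\sigma^2.$$
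Thus $L_Pf(0)\ge0$ for $P\in K$, and (6.9) gives $L_Pf\ge0$ on $(-\infty,0]$.

On the other hand, let $P_0=(a-\varepsilon,b+\varepsilon)$ with $\varepsilon>0$ small. Then $\Theta(-\varepsilon,0)<0$, so $L_{P_0}f(t_0)<0$ for some $t_0<0$. Lemma 6.3 with $t_1=0$ gives a random variable whose set of factors contains $K$ but not $P_0$.

Apply Lemma 6.4 to these variables, for all rational $\lambda\in I$ and all small rational $\varepsilon$. The resulting $W$ has $\phi_W=\phi$ at the rational points of $I$, and hence on $I$. $\square$

*Proof of Proposition 3.2.* Let $\mathbf E\{X^b\}=1-r$. The first term of $J_{b,r}(X)$ has non-positive mean, since $x^b$ increases and $\ln(1-x)$ decreases. By Jensen's inequality, the second has mean at most $-r(1-r)\ln(1-r)/b$. For the third, use $N_b(x)\le(1-x^b)\max(N_b(0),0)$. This proves (3.2).

For $b\le1$ it suffices to show that $J_{b,r}$ is concave in $\xi=x^b$, since a constant $X$ is then optimal. Write
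$$J_{b,r}=r^2\ln(1-x)+(1-r)N_b+rU,\qquad U=(x^b-1)\ln(1-x)-x^b\ln x.$$
The function $\ln(1-\xi^{1/b})$ is concave. Moreover,
$$\frac{dN_b}{d\xi}=\int_x^1\frac{y^{b-1}-1}{y^b(1-y)}\,dy,\qquad\frac{dU}{d\xi}=\ln\frac{1-x}x-\frac{1-x^{1-b}}{b(1-x)}.$$
The first expression is non-increasing in $x$. Since $1-x^{1-b}\ge(1-b)(1-x)$, the $x$-derivative of the second is at most
$$\frac1{1-x}\Bigl[\frac{1-b}b(x^{-b}-1)-\frac1x\Bigr].$$
This is negative, because $x^{-b}-1\le b(1/x-1)$. $\square$

*Proof of Corollary 3.3.* Let $r$ be the right derivative of $\phi_W$ on a compact subinterval of $\{\phi_W>0\}$. It has bounded variation, and the singular part of $dr$ is non-positive. By (3.1) and (3.2), almost everywhere
$$r'\le Cr\qquad\text{and}\qquad r'\le C(1-r)\ln\frac{e^2}{1-r}.$$
The function $s\ln(e^2/s)$ increases on $(0,2)$. So, for $0<\varepsilon<1$, the chain rule shows that
$$\ln(r+\varepsilon)-C\lambda\qquad\text{and}\qquad\ln\ln\frac{e^2}{1-r+\varepsilon}-C\lambda$$
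are non-increasing in $\lambda$. Let $\varepsilon\downarrow0$. If $r(\lambda)>0$, then $r$ is bounded away from 0 to the left of $\lambda$ in the interval. If $r(\lambda)<1$, then $r$ is bounded away from 1 to the right of $\lambda$ in the interval. The claim follows. $\square$

*Proof of Theorem 3.4.* a) Suppose that $z(P)<z(P_1)$. The zero $z(P)$ is simple, so there are $0<t_0<t_1$ with $g_P(t_0)<0$ and $g_{P_1}>0$ on $(0,t_1]$. Let $f=k_Q*\psi$, where $\psi$ is a smooth probability density supported in $(0,\varepsilon)$. Then $L_Qf=\psi\ge0$, and $L_{P_1}f=g_{P_1}*\psi\ge0$ on $(-\infty,t_1]$. For small $\varepsilon$ we also have $L_Pf(t_0)<0$. By Lemma 6.3 with $K=\{P_1,Q\}$, the point $P$ is not forced.

b) We use a Wronskian comparison of Sturm type. Write $P_0=P$. For $\beta_1\le1$, the unique zero $z(P_1)$ is continuous in $\beta_1$, and it tends to 1 as $\beta_1\downarrow0$. By (2.3) we may lower $\beta_1$, and so assume that $z(P_1)=z(P_0)=:\tau$.

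Put $G_i=w^{-\beta_i}F_{P_i}$, so that $g_{P_i}=x^aw^{b-1}G_i/\Gamma(c_i)$. By Lemma 6.1 c), it suffices to prove
$$G_0\ge\kappa G_1\ \text{ on }(0,1),\qquad\kappa=G_0'(\tau)/G_1'(\tau)>0.\tag{6.10}$$

With $\theta=w\,d/dw$, the hypergeometric equation reads $\mathcal L_iG_i=0$, where
$$\mathcal L_i=(\theta+\beta_i)(\theta+b-1)-w\,\theta(\theta+b+\delta_i).$$
Consequently,
$$\mathcal L_0G_1=(\beta_0-\beta_1)(\theta+b-1)G_1+(\delta_1-\delta_0)\,w\,\theta G_1.\tag{6.11}$$
Write $F_{P_1}=\sum e_nw^n$. Then $e_0=1$, and $e_n\le0$ for $n\ge1$ since $\beta_1\le1$. For $n\ge1$, the coefficient of $w^n$ in $E:=w^{\beta_1}\mathcal L_0G_1$ is
$$(\beta_0-\beta_1)(n+c_1-1)e_n+(\delta_1-\delta_0)(n-1-\beta_1)e_{n-1}\le0.$$
So $E$ is non-increasing. Also $E(\tau)<0$ by (6.11), because $G_1(\tau)=0>G_1'(\tau)$.

Let $\rho=w^{\beta_0+b-1}(1-w)^{1+\delta_0-\beta_0}$, so that
$$\mathcal L_0G=\frac{1-w}{\rho}\,\theta(\rho\,\theta G)+\beta_0(b-1)G.$$
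The weighted Wronskian $V=\rho\,(G_0\,\theta G_1-G_1\,\theta G_0)$ satisfies
$$V(\tau)=0,\qquad\theta V=\frac{\rho\,w^{-\beta_1}}{1-w}\,G_0E,\qquad\theta\Bigl(\frac{G_0}{G_1}\Bigr)=-\frac V{\rho G_1^2}.$$

Near 0 we have $V\sim(\beta_0-\beta_1)w^{c_1-1}>0$. On $(0,\tau)$ the derivative of $V$ has the sign of $E$, which can only change from positive to negative. Hence $V\ge0$ on $(0,\tau)$.

Let $\tau'$ be the second zero of $G_0$ in $(0,1)$, or 1 if there is none. On $(\tau,\tau')$ both $G_0$ and $E$ are negative, so $V\ge0$ there too. Thus $G_0/G_1$ is non-increasing on $(0,\tau')$, with value $\kappa$ at $\tau$. As $G_1$ is positive before $\tau$ and negative after it, (6.10) holds on $(0,\tau')$.

By Lemma 6.1 b), $G_0$ has no third zero. So $G_0\ge0>G_1$ on $[\tau',1)$, and (6.10) holds there as well. $\square$

*Proof of Theorem 4.1.* Suppose that $K\neq\emptyset$ and $I_K(1)<\infty$. By monotonicity,
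$$\frac{\min(\beta_K(\alpha),\alpha)}{2\alpha}\le I_K(2\alpha)\to0,\qquad\alpha\downarrow0.$$
So $\beta_K(\alpha)<\alpha$ on some interval $(0,\alpha_0]$.

Put $\ell=\sup_{P\in K}\ell_P$, which is lower semicontinuous. By (2.2), $\ell(t)\le1/(t(1-e^{-t}))$, so $\int_0^1t^2\ell(t)\,dt<\infty$. For $t\ge1$ we have $\ell_P(t)\le2e^{-\alpha t}\min(\beta,1)$, and hence
$$\ell(t)\le2e^{-\alpha_0t}+2\int_0^\infty te^{-yt}\beta_K(\min(y,\alpha_0))\,dy.$$
The right side is integrable in $t$, because $\int_0^\infty te^{-yt}dt=y^{-2}$. So $\ell$ is a Lévy density. Let $-\ln W$ be infinitely divisible with this Lévy density. For each $P\in K$ the difference $\ell-\ell_P$ is again a Lévy density, and therefore $K\subset\mathcal D(W)$.

Conversely, let $K\subset\mathcal D(W)$ and $Z=-\ln W$. Choose $m\ge1$ with $\mathbf P\{|Z|\le m\}\ge3/4$. For $t\ge32m$ put $\alpha=1/t$ and $\beta=\min(\beta_K(\alpha),\alpha)$. We claim that
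$$\mathbf P\{t<Z\le2t\}\ge\frac{t\beta}{4e^3}.\tag{6.12}$$

We may assume that $\beta>0$. Then $(\alpha,\beta)\in\mathcal D(W)$ by (2.3) and closedness. So we may write $Z=Y+Y'$ with independent terms, where $Y'$ has density $d\,e^{-\alpha s}(1-e^{-s})^{\beta-1}$, $s>0$, and
$$d=\frac{\alpha\beta}{\alpha+\beta}\,\frac{\Gamma(1+\alpha+\beta)}{\Gamma(1+\alpha)\Gamma(1+\beta)}\in[\beta/2,2\beta].$$
This density is at most $4/t$ on $[1,\infty)$. Hence
$$\mathbf P\{|Z|\le m,\ Y<-t\}\le8m/t\le1/4,$$
and so $\mathbf P\{-t\le Y\le m\}\ge1/2$. For $y\in[-t,m]$, the interval $(t-y,2t-y]$ lies in $(0,3t]$, where the density of $Y'$ is at least $\beta e^{-3}/2$. This proves (6.12).

Finally, integrate (6.12) against $dt/t$ over $(t_0,\infty)$, with $t_0\ge32m$. We obtain
$$\ln2\cdot\mathbf P\{Z>t_0\}\ge\frac{I_K(1/t_0)}{4e^3}.$$
Since $4e^3\ln2<56$, this gives (4.1) and $I_K(1)<\infty$. $\square$
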